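# Convergence of Distributed Dynamic Pricing from a Single Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**—The Distributed Dynamic Pricing Algorithm of Scutari, Palomar, Facchinei, and Pang seeks stationary solutions of a smooth nonconvex sum-utility problem in which each cost is convex in its owner's strategy. We derive its convergence theorem from one inequality: in objective value, an iteration does at least as well as an exact proximal step on the whole social function. The proof uses no property of the best-response map beyond its definition, and it never shows that the steps vanish. It requires the strong convexity modulus $c$ of the users' subproblems to exceed $L/2$, where $L$ is a Lipschitz constant of the gradient of the social function. This corrects the printed hypothesis, under which the theorem is false. We also treat $c=L/2$. There the iterates may cycle, but all limit points of the midpoints of consecutive iterates are stationary. For SISO and MIMO sum-rate maximization, so are all limit points of the iterates.

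## I. INTRODUCTION

In an interference network, each transmitter controls its own variables but affects the performance of all the others. The weighted sum $U$ of the users' costs is usually nonconvex, so a distributed method can reasonably aim only at stationary solutions. The Distributed Dynamic Pricing Algorithm (DDPA) of [1] lets all users move at once. Each minimizes its own cost, plus a linear price for its effect on the others, plus a proximal term. The main result of [1], Theorem 2, says that every limit point is stationary if the proximal weight is large enough.

The proof is omitted in [1]. The arguments available for results of this kind are as follows.

– **Best-response analysis**: The journal version [2] first shows that the best-response map is Lipschitz continuous, that its fixed points are the stationary solutions, and that it gives descent directions. Convergence is built on these facts; see also [3].

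– **Vanishing steps**: The shortest applicable argument known to us follows the classical analysis of gradient projection [4, Sec. 3.3]. One proves sufficient decrease, sums it to show that the steps tend to zero, and passes to the limit in the subproblems. Variants appear in [5] and [6, Proposition 2.1].

– **Majorization**: If the subproblem objective lies above $U$, one can argue with function values alone [7, Theorem 1]. In this setting Mairal [6, Lemma 2.1], whose analysis builds on Nesterov [8], obtains
$$U(\text{next iterate})\le U(\mathbf z)+C\,\|\mathbf z-\text{current iterate}\|^2\quad\text{for all feasible }\mathbf z .$$
He needs majorization at least at the next iterate, and the DDPA does not always provide it.

Our observation is that this inequality holds without majorization, throughout the range $c>L/2$. The contributions are: i) a proof of the convergence theorem consisting of a three-line estimate and one limit; ii) an analysis of the threshold $c=L/2$; and iii) an example showing that the hypothesis printed in [1] must be corrected. The corrected theorem is not itself new: the strict step-size condition appears in [3, Assumption II.6].

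Section II states the problem, and Section III contains the whole proof of the theorem. Section IV deals with the threshold and the sum-rate problems, Section V gives the counterexample, and Section VI concludes.

## II. PROBLEM FORMULATION

There are $Q$ users. User $q$ chooses $\mathbf x_q\in\mathcal K_q\subseteq\mathbb R^{n_q}$, and has cost $f_q(\mathbf x_q,\mathbf x_{-q})$ and weight $w_q>0$. With $\mathcal K\triangleq\mathcal K_1\times\cdots\times\mathcal K_Q$, the social problem is

$$\underset{\mathbf x\in\mathcal K}{\text{minimize}}\quad U(\mathbf x)\triangleq\sum_{q=1}^Q w_q f_q(\mathbf x).\tag{1}$$

We keep the assumptions of [1].

**Assumption 1:** *i)* Each $\mathcal K_q$ is nonempty, closed, and convex. *ii)* Each $f_q$ is twice continuously differentiable on $\mathcal K$, has bounded second derivatives there, and is convex in $\mathbf x_q$. *iii)* $U$ is coercive on $\mathcal K$. □

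If $\mathcal K$ has empty interior, we take gradients and Hessians within its affine hull. This changes neither the iterates nor the stationary solutions, and it can only weaken the conditions on the proximal weight below.

A point $\mathbf x^\star\in\mathcal K$ is *stationary* if $\nabla U(\mathbf x^\star)^T(\mathbf z-\mathbf x^\star)\ge0$ for all $\mathbf z\in\mathcal K$. Every minimizer of a differentiable function over a convex set satisfies the corresponding first-order condition.

Let $L$ be a Lipschitz constant of $\nabla U$ on $\mathcal K$; one exists by ii). Integrating the gradient along a segment gives

$$\big|U(\mathbf z)-U(\mathbf x)-\nabla U(\mathbf x)^T(\mathbf z-\mathbf x)\big|\le\tfrac L2\|\mathbf z-\mathbf x\|^2,\qquad\mathbf x,\mathbf z\in\mathcal K.\tag{2}$$

The motivating instance is sum-rate maximization over a MIMO interference channel. User $q$ chooses a Hermitian matrix $\mathbf Q_q\succeq\mathbf 0$ with $\operatorname{tr}\mathbf Q_q\le P_q$, and its cost is minus its rate:

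$$f_q=\log\det\mathbf R_q-\log\det\big(\mathbf R_q+\mathbf H_{qq}\mathbf Q_q\mathbf H_{qq}^H\big),\qquad \mathbf R_q\triangleq\mathbf R_{n_q}+\sum_{r\ne q}\mathbf H_{qr}\mathbf Q_r\mathbf H_{qr}^H .\tag{3}$$

Here the $\mathbf H_{qr}$ are channel matrices and $\mathbf R_{n_q}\succ\mathbf 0$ is the noise covariance. Hermitian matrices are viewed as a real Euclidean space with the Frobenius norm. Restricting all matrices to be diagonal gives the frequency-selective SISO problem. Assumption 1 holds in both cases, since $\mathcal K$ is compact and convex, the costs are smooth near $\mathcal K$, and $\log\det$ is concave.

## III. CONVERGENCE OF THE PRICING ALGORITHM

Fix $\tau>0$. The best response $\widehat{\mathbf x}(\mathbf x)$ to a point $\mathbf x\in\mathcal K$ has components

$$\widehat{\mathbf x}_q(\mathbf x)\triangleq\underset{\mathbf z_q\in\mathcal K_q}{\operatorname{argmin}}\Big\{w_qf_q(\mathbf z_q,\mathbf x_{-q})+\boldsymbol\pi_q(\mathbf x)^T\mathbf z_q+\frac\tau2\|\mathbf z_q-\mathbf x_q\|^2\Big\},\tag{4}$$

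with prices $\boldsymbol\pi_q(\mathbf x)\triangleq\sum_{r\ne q}w_r\nabla_{\mathbf x_q}f_r(\mathbf x)$. By Assumption 1, the Hessians of the objectives in (4) have all their eigenvalues in an interval $[c,M]$, where $M<\infty$ does not depend on $\mathbf x$ and

$$c\triangleq\tau+\min_q\ \inf_{\mathbf z\in\mathcal K}\ w_q\,\lambda_{\min}\big(\nabla^2_{\mathbf x_q}f_q(\mathbf z)\big)\ \ge\ \tau .\tag{5}$$

In particular, each minimizer exists and is unique.

### A. Where does the majorization argument fail?

Let $S(\mathbf z)$ be the sum of the objectives in (4), shifted so that $S(\mathbf x)=U(\mathbf x)$. It has the same gradient as $U$ at $\mathbf x$. The majorization argument reads
$$U(\widehat{\mathbf x})\le S(\widehat{\mathbf x})\le S(\mathbf z)\le U(\mathbf z)+\text{const}\cdot\|\mathbf z-\mathbf x\|^2 .$$
Its first step is valid when $c\ge L$. When $L/2<c<L$, however, $S$ may lie strictly below $U$ at every point other than $\mathbf x$ (Section V). We therefore bypass $S$ and compare the two ends of the chain directly.

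### B. The inequality and the theorem

**Proposition 1:** *Suppose that Assumption 1 holds and $c>L/2$. Then, with $C\triangleq\frac L2+\frac{M^2}{4c-2L}$,*

$$U(\widehat{\mathbf x}(\mathbf x))\le U(\mathbf z)+C\,\|\mathbf z-\mathbf x\|^2\qquad\text{for all }\mathbf x,\mathbf z\in\mathcal K.\tag{6}$$

*Proof:* Put $\mathbf g=\nabla U(\mathbf x)$, $\mathbf d=\widehat{\mathbf x}(\mathbf x)-\mathbf x$, and $\mathbf e=\mathbf z-\mathbf x$. The objectives in (4) have stacked gradient $\mathbf g$ at $\mathbf x$. Their stacked gradient at $\mathbf x+\mathbf d$ is therefore $\mathbf g+\mathbf A\mathbf d$, where $\mathbf A$ is the average of their block-diagonal Hessian over the segment $[\mathbf x,\mathbf x+\mathbf d]$. The first-order conditions for (4), added over the users, give

$$(\mathbf g+\mathbf A\mathbf d)^T(\mathbf d-\mathbf e)\le0,\qquad c\,\mathbf I\preceq\mathbf A\preceq M\mathbf I.\tag{7}$$

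Using (2) at the two points, then (7), and then maximizing over $\|\mathbf d\|$, we obtain

$$\begin{aligned}
U(\mathbf x+\mathbf d)-U(\mathbf x+\mathbf e)
&\le\mathbf g^T(\mathbf d-\mathbf e)+\tfrac L2\|\mathbf d\|^2+\tfrac L2\|\mathbf e\|^2\\
&\le-\big(c-\tfrac L2\big)\|\mathbf d\|^2+M\|\mathbf d\|\,\|\mathbf e\|+\tfrac L2\|\mathbf e\|^2\\
&\le C\,\|\mathbf e\|^2.\qquad\square
\end{aligned}$$

> **Algorithm 1: DDPA [1]**
>
> **Data:** $\tau>0$ and $\mathbf x^{(0)}\in\mathcal K$.
>
> For $n=0,1,\dots$, all users solve (4) in parallel, and $\mathbf x^{(n+1)}\triangleq\widehat{\mathbf x}(\mathbf x^{(n)})$.

We omit the stopping test. A run that reaches a fixed point becomes constant, so the next theorem also covers the finite-termination alternative in [1].

**Theorem 2:** *Suppose that Assumption 1 holds and $c>L/2$. Then the sequence generated by Algorithm 1 is bounded, and each of its limit points is a stationary solution of (1).*

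*Proof:* Taking $\mathbf z=\mathbf x$ in (6) shows that $U(\mathbf x^{(n)})$ is nonincreasing, so the sequence is bounded by coercivity. Any limit point $\mathbf x^\star\in\mathcal K$ then satisfies, for all $n$ and all $\mathbf z\in\mathcal K$,

$$U(\mathbf x^\star)\le U(\mathbf x^{(n+1)})\le U(\mathbf z)+C\,\|\mathbf z-\mathbf x^{(n)}\|^2 .$$

Letting $\mathbf x^{(n)}\to\mathbf x^\star$ along a subsequence shows that $\mathbf x^\star$ minimizes $U(\mathbf z)+C\|\mathbf z-\mathbf x^\star\|^2$ over $\mathcal K$. The gradient of this function at $\mathbf x^\star$ is $\nabla U(\mathbf x^\star)$, so $\mathbf x^\star$ is stationary. □

Compared with [2], this proof needs neither continuity of the best response nor a description of its fixed points. The vanishing-step argument is already short, and the saving over it is smaller but concrete. Both start from the first-order condition and Taylor's bound. Here, a second use of that bound and the maximization of a scalar quadratic replace the summation, the proof that $\mathbf x^{(n+1)}-\mathbf x^{(n)}\to\mathbf 0$, and the passage to the limit in the subproblems. Once (6) is known, the subproblems play no further role.

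The form of (6) is taken from [6], [8], and the limit argument is the one used for majorization methods in [7]. Condition (7) describes a scaled gradient projection step [4, Sec. 3.3.3]; this reading of regularized Jacobi iterations is used for convex quadratic costs in [9].

**Relation to the printed statement.** The hypothesis in [1] is $c_\tau\ge L_U/2$. It differs from ours in three ways:

1. it permits equality;
2. $c_\tau$ is (5) without the weights $w_q$;
3. $L_U$ is described as the Lipschitz constant of $U$, rather than of $\nabla U$.

Each of these alone makes the statement false, as Section V shows. The last two are corrected in [2]. If all $w_q\ge1$, then $c\ge c_\tau$, so Theorem 2 also holds with the printed constant $c_\tau$ in place of $c$.

## IV. THE THRESHOLD CASE: SISO AND MIMO PROBLEMS

We now determine what survives when equality is allowed. Nothing in this section is needed for Theorem 2. Call $[\mathbf x,\mathbf x+\mathbf d]\subseteq\mathcal K$ an *extremal segment* if $\mathbf d\ne\mathbf 0$ and
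$$\frac{d^2}{dt^2}U(\mathbf x+t\mathbf d)=L\|\mathbf d\|^2\quad\text{for all }t\in[0,1].$$

**Theorem 3:** *Suppose that Assumption 1 holds and $c\ge L/2$. Then the sequence generated by Algorithm 1 is bounded, and:*

*(a) every limit point of the midpoints $\frac12(\mathbf x^{(n)}+\mathbf x^{(n+1)})$ is stationary;*

*(b) if $\mathcal K$ contains no extremal segment, every limit point of $\{\mathbf x^{(n)}\}$ is stationary.*

*Proof:* The derivation of (7) did not use $c>L/2$, so we keep its notation. Put $\mathbf B(t)=L\mathbf I-\nabla^2U(\mathbf x+t\mathbf d)\succeq\mathbf 0$. Taylor's formula with integral remainder gives

$$U(\mathbf x)-U(\mathbf x+\mathbf d)=-(\mathbf g+\mathbf A\mathbf d)^T\mathbf d+\mathbf d^T\big(\mathbf A-\tfrac L2\mathbf I\big)\mathbf d+\int_0^1(1-t)\,\mathbf d^T\mathbf B(t)\mathbf d\;dt.\tag{8}$$

All three terms are nonnegative, the first by (7) with $\mathbf e=\mathbf 0$. Thus $U(\mathbf x^{(n)})$ is nonincreasing, the iterates are bounded, and $U(\mathbf x^{(n)})$ converges.

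Any subsequence has a further subsequence along which the triples $(\mathbf x^{(n)},\mathbf d^{(n)},\mathbf A^{(n)})$ converge, say to $(\mathbf x,\mathbf d,\mathbf A)$. Relations (7) and (8) hold for this limit, with $\mathbf g=\nabla U(\mathbf x)$, and now the left side of (8) is zero. Hence all three terms vanish. Since $\mathbf A-\frac L2\mathbf I$ and $\mathbf B(t)$ are positive semidefinite, and $\mathbf B$ is continuous,

$$(\mathbf g+\mathbf A\mathbf d)^T\mathbf d=0,\qquad\mathbf A\mathbf d=\tfrac L2\mathbf d,\qquad\nabla^2U(\mathbf x+t\mathbf d)\,\mathbf d=L\mathbf d\quad(0\le t\le1).\tag{9}$$

At $\mathbf m=\mathbf x+\frac12\mathbf d$ we therefore have $\nabla U(\mathbf m)=\mathbf g+\frac L2\mathbf d=\mathbf g+\mathbf A\mathbf d$. For any $\mathbf z=\mathbf x+\mathbf e\in\mathcal K$, (7) and (9) give

$$\nabla U(\mathbf m)^T(\mathbf z-\mathbf m)=(\mathbf g+\mathbf A\mathbf d)^T(\mathbf e-\mathbf d)+\tfrac12(\mathbf g+\mathbf A\mathbf d)^T\mathbf d\ge0 .$$

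This proves (a). If there is no extremal segment, the last identity in (9) forces $\mathbf d=\mathbf 0$. Then $\mathbf x=\mathbf m$, which proves (b). □

For the applications considered in [1], the non-strict inequality is therefore sufficient.

**Corollary 4:** *For the SISO and MIMO sum-rate problems (3), if $c\ge L/2$, then every limit point of Algorithm 1 is stationary.*

*Proof:* By Theorem 2 we may assume $L=2c>0$. Along a feasible segment, each log-determinant in (3) has the form
$$\log\det(\mathbf E+t\mathbf F)=\log\det\mathbf E+\sum_j\log(1+t\lambda_j),$$
where $\mathbf E\succ\mathbf 0$ and the $\lambda_j$ are the eigenvalues of $\mathbf E^{-1/2}\mathbf F\mathbf E^{-1/2}$. So the second derivative of $U$ along the segment agrees with a rational function of $t$ that vanishes at infinity. Such a function cannot equal a positive constant on $[0,1]$. There is thus no extremal segment, and Theorem 3(b) applies. □

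## V. A COUNTEREXAMPLE

Take four users with $\mathcal K_q=[-a,a]$, $f_q(\mathbf x)=\frac12\|\mathbf x\|^2$, and $w_q=w$. Assumption 1 holds, $U(\mathbf x)=2w\|\mathbf x\|^2$, and the origin is the only stationary solution. The constants are

$$c=\tau+w,\qquad c_\tau=\tau+1,\qquad L=4w,$$

while the Lipschitz constant of $U$ itself on $\mathcal K$ is $8wa$. The price is $\pi_q(\mathbf x)=3wx_q$, so $\widehat x_q(\mathbf x)$ is the projection onto $[-a,a]$ of

$$\frac{\tau-3w}{\tau+w}\,x_q .$$

If $\tau\le w$, that is, if $c\le L/2$, this factor is at most $-1$. Started at $a\mathbf 1$, the algorithm then alternates forever between the nonstationary points $\pm a\mathbf 1$. The condition of Theorem 2 is thus necessary in this family.

The following three choices all have $\tau=w$, so all of them cycle.

– **Equality**: For $w=1$ and $a=\frac12$, both Lipschitz constants equal $4$, and $c=c_\tau=2$. This refutes [1, Theorem 2] under either meaning of $L_U$. It also refutes the equality case of Theorem 3(a) in the arXiv version of [2].

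– **Omitted weights**: For $w=\frac12$ and $a=\frac12$, both Lipschitz constants equal $2$, and $c_\tau=\frac32>1$.

– **Lipschitz constant of $U$**: For $w=1$ and $a=\frac14$, that constant equals $2$, and $c=c_\tau=2>1$.

In each case the midpoints are at the origin, as Theorem 3(a) requires.

The same family justifies the claim in Section III-A. For $w<\tau<3w$ we have $L/2<c<L$, yet
$$S(\mathbf z)-U(\mathbf z)=\tfrac12(\tau-3w)\|\mathbf z-\mathbf x\|^2<0\quad\text{for all }\mathbf z\ne\mathbf x .$$
Proposition 1 applies here although the subproblem objective lies below $U$.

## VI. CONCLUSIONS

Under Assumption 1 and $c>L/2$, a DDPA iteration satisfies the same kind of proximal inequality as a majorization step, whether or not its subproblems majorize the social function. Descent and stationarity of limit points both follow from that inequality. The strict condition cannot be relaxed in general. At $c=L/2$, limit points of the midpoints remain stationary, and for the SISO and MIMO sum-rate problems the original conclusion holds as well.
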